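\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mb}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathrm i}
\newcommand{\us}{\mathcal S^{d-1}}
\newcommand{\tv}{\mb\theta}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Test}{\mathcal D}
\newcommand{\Lsp}{\mathcal L}
\newcommand{\form}{\mathcal B}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Identifiability in Spectral Mat\'ern Models -- An Algebraic Approach}
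\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral Mat\'ern models combine a radial profile with a directional measure, which may be singular. We study when two Gaussian models of this kind have equivalent laws on a bounded set with nonempty interior. For scalar fields and every directional measure, we prove that the range is microergodic if and only if the cone of spectral directions has a Zariski closure of dimension at least four. A countable set of directions can therefore identify the range, while an algebraic surface of directions never does. For vector-valued fields whose spectral measures are comparable to a common diagonal power law with arbitrary directional measures, we give a spectral condition that is necessary and sufficient for equivalence on all bounded sets. It yields a complete classification of the multivariate Mat\'ern models of Yarger, Stoev and Hsing, in every dimension, for diagonal smoothness and uniformly positive definite coherence. With isotropic Mat\'ern marginals, new parameters become microergodic in dimensions two, four and six. In the plane, for a fixed sign function, a contrast of the inverse ranges of two correlated components is microergodic, although neither range is.
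\end{abstract}

\section{Introduction and main ideas}\label{sec:intro}

Spatial data usually come from one realization observed on a bounded region. Denser sampling can then separate two Gaussian models only if their laws are mutually singular. A function of the parameters is called \emph{microergodic} if it agrees on any two models with equivalent laws (Stein, 1999). In the isotropic Mat\'ern model on $\R^d$, with variance $\sigma^2$, smoothness $\nu$ and inverse range $a$, the parameters $\nu$ and $\sigma^2a^{2\nu}$ are always microergodic, and $a$ is microergodic exactly when $d\ge4$ (Zhang, 2004; Anderes, 2010; Pillai, 2026).

Yarger, Stoev and Hsing (2023) extended the Mat\'ern model to anisotropic and asymmetric $\R^p$-valued fields. In polar coordinates $\mb x=r\tv$, $\tv\in\us$, their spectral measure has entries
\begin{equation}\label{e:model}
F_{jk}(dr,d\tv)=c_jc_k\,(a_j+\I\varphi(\tv)r)^{-\alpha_j}(a_k-\I\varphi(\tv)r)^{-\alpha_k}\,r^{d-1}dr\,\mu_{jk}(d\tv).
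\end{equation}
Here $a_j,\nu_j>0$, $\alpha_j=\nu_j+d/2$ and $c_j^2=a_j^{2\nu_j}\Gamma(\alpha_j)/(\pi^{d/2}\Gamma(\nu_j))$. The \emph{sign function} $\varphi:\us\to\{-1,1\}$ is Borel and odd. The measure $\mb\mu=(\mu_{jk})$ is finite, takes positive semidefinite values and satisfies $\mb\mu(-A)=\overline{\mb\mu(A)}$. We always assume $\mu_{jj}\ne0$.

They ask which of these parameters are identifiable under fixed-domain asymptotics. They single out the real and imaginary parts of $\mb\mu$, and they leave the role of $\varphi$ open. The freedom in $\mb\mu$ is what gives the model its rich local behavior. It also makes the question difficult, because a spectral density need not exist, and is typically discontinuous when it does.

In this paper, we answer the question for all $d$, $p$ and $\varphi$, and for every $\mb\mu$ that is \emph{nondegenerate} in the sense that
\begin{equation}\label{e:nondeg}
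\mb\mu(A)\ge c\,\diag(\mu_{11}(A),\dots,\mu_{pp}(A))\quad\text{for some $c>0$ and all Borel sets $A$.}
\end{equation}
This is automatic for $p=1$. For $p=2$ it says that the coherence is bounded away from one in modulus. It places no restriction on the measures $\mu_{jj}$.

To see the main idea, take $p=1$. In the isotropic case there are about $r^{d-1}$ nearly independent Fourier coefficients near radius $r$, each carrying information of order $r^{-4}$ about $a$. This gives the threshold $d=4$. If $\mu$ lives on a set of fractal dimension $s$, the same count suggests replacing $d$ by $1+s$. That guess is wrong. On the sphere of radius $r$, Fourier transforms of functions supported in a fixed ball behave like polynomials of degree proportional to $r$. One should therefore count the linearly independent polynomials in $L^2(\mu)$. Their number depends only on the polynomial equations satisfied by $\supp\mu$. It grows like $r^{D-1}$, where $D=D(\mu)$ is the dimension of the smallest algebraic set containing the cone over $\supp\mu$.

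Our main results make this precise.
\begin{itemize}
\item For $p=1$ and every $\mu$, the range is microergodic if and only if $D(\mu)\ge4$ (Theorem~\ref{thm:scalar}). For one family of analytic curves of directions, this happens exactly when three numbers are rationally independent (Remark~\ref{rem:examples}).
\item For a scalar field with spectral measure $\Lambda(dr)\mu(d\tv)$, observed on a ball, the information about $\Lambda$ depends on $\mu$ only through the Hilbert function of its support. If $D(\mu)=d$, one linear transformation makes the field isotropic for all $\Lambda$ at once (Corollary~\ref{cor:iso}).
\item For two matrix-valued spectral measures comparable to the same diagonal power law, with arbitrary directional measures, an explicit integral test is necessary and sufficient for equivalence on all bounded sets (Theorem~\ref{thm:criterion}).
\item This test classifies all nondegenerate models \eqref{e:model} (Theorem~\ref{thm:class}). For isotropic Mat\'ern marginals the answer takes a closed form, with thresholds at $d=2$, $4$ and $6$ (Theorem~\ref{thm:246}).
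\end{itemize}

\medskip
\emph{The paper is organized as follows.} Section~\ref{sec:overview} collects the background and discusses earlier work. Section~\ref{sec:scalar} gives an exact decomposition of scalar fields on a ball. Section~\ref{sec:criterion} proves the general criterion, and Section~\ref{sec:matern} applies it to \eqref{e:model}. Section~\ref{sec:discussion} describes what remains open.

\section{Gaussian measures and directional polynomials -- an overview}\label{sec:overview}

All fields below are real, centered, stationary, Gaussian and mean-square continuous. The positive constants $c$ and $C$ may change from line to line, and $\asymp$ denotes two-sided bounds up to such constants. We write $O(t^{-\infty})$ for a quantity that is $O(t^{-N})$ for every $N$. A prime marks the objects attached to a second model.

\subsection{The Feldman--H\'ajek and Paley--Wiener theorems}

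Let $B_\rho\subset\R^d$ be the open ball of radius $\rho$ about the origin. Put $\hat\psi(\mb x)=\int e^{\I\langle\mb s,\mb x\rangle}\psi(\mb s)d\mb s$ and $\Test_\rho=\{\hat\psi:\psi\in C_c^\infty(B_\rho;\C)\}$. For $f=\hat\psi$, write $Y_j[f]=\int Y_j(\mb s)\psi(\mb s)d\mb s$. If $\mb Y$ has spectral measure $\mb F$, its covariance form on $\Test_\rho^p$ is
\[
Q(\mb f,\mb h)=\E\Big[\sum_jY_j[f_j]\,\overline{\sum_kY_k[h_k]}\Big]=\sum_{j,k}\int f_j\overline{h_k}\,dF_{jk}.
\]
A bounded sesquilinear form is called Hilbert--Schmidt if the operator representing it is. This property does not change under equivalent Hilbert norms. The next two results are classical. For the first, see Ibragimov and Rozanov (1978, Chapter~III) or Bogachev (1998, Section~6.4). The second follows from H\"ormander (1990, Theorem~7.3.1).

\begin{theorem}[Feldman--H\'ajek]\label{thm:FH}
The laws of two fields on a given set are equivalent or mutually singular. They are equivalent on $B_\rho$ if and only if $Q$ and $Q'$ define equivalent seminorms on $\Test_\rho^p$, and $Q'-Q$ is Hilbert--Schmidt on the Hilbert space obtained from $(\Test_\rho^p,Q)$ by factoring out null vectors and completing.
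\end{theorem}

\begin{theorem}[Paley--Wiener--Schwartz]\label{thm:PW}
Let $f$ be entire on $\C^d$ with $|f(\mb z)|\le C(1+|\mb z|)^Ne^{\rho_0|\Im\mb z|}$ for some $N$, and let $f(\mb x)=O(|\mb x|^{-\infty})$ on $\R^d$. Then $f\in\Test_\rho$ for all $\rho>\rho_0$.
\end{theorem}

\subsection{Polynomials on the set of directions}

By a \emph{scalar directional measure} we mean a nonzero, finite, symmetric Borel measure $\lambda$ on $\us$. For real $n\ge0$, let $\Pol_n(\lambda)\subset L^2(\lambda)$ be the space of complex polynomials of degree at most $n$, and let $\Pi_n$ be the orthogonal projection onto it.

A polynomial vanishes in $L^2(\lambda)$ exactly when it vanishes on $\supp\lambda$. Thus $\dim\Pol_n(\lambda)$ is the affine Hilbert function of the real Zariski closure of $\supp\lambda$. For large integers $n$ it is a polynomial in $n$, whose degree is the dimension of that closure (Cox, Little and O'Shea, 2015, Chapter~9).

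\begin{definition}
The \emph{algebraic dimension} $D(\lambda)\in\{1,\dots,d\}$ is the integer for which
\begin{equation}\label{e:hilbert}
\dim\Pol_n(\lambda)\asymp n^{D(\lambda)-1},\qquad n\ge1.
\end{equation}
\end{definition}

Equivalently, $D(\lambda)$ is the dimension of the Zariski closure of the cone over $\supp\lambda$. It equals $1$ exactly when the support is finite. It equals $d$ exactly when no nonzero homogeneous polynomial vanishes on the support.

Cross-spectra require a version of $\dim\Pol_n$ for two scalar directional measures $\lambda_j$ and $\lambda_k$. Let $\lambda_{jk}$ be their geometric mean: its density with respect to any dominating measure is the geometric mean of their densities. For a bounded Borel function $g$ on $\us$, the Cauchy--Schwarz inequality shows that $\langle M_gq,u\rangle=\int q\bar u\,g\,d\lambda_{jk}$ defines an operator $M_g:L^2(\lambda_j)\to L^2(\lambda_k)$ of norm at most $\|g\|_\infty$.

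\begin{definition}
For orthonormal bases $(q_i)$ of $\Pol_n(\lambda_j)$ and $(u_l)$ of $\Pol_n(\lambda_k)$, let
\[
N_n^{jk}(g)=\sum_{i,l}\Big|\int q_i\overline{u_l}\,g\,d\lambda_{jk}\Big|^2=\|\Pi_nM_g\Pi_n\|_{\HS}^2 .
\]
\end{definition}

We drop the superscript when the pair is fixed. The number $N_n(g)$ is computed from finitely many moments. It is nondecreasing in $n$, and is unchanged when $\lambda_j$ or $\lambda_k$ is multiplied by a positive constant. Its square root is a Hilbertian seminorm in $g$, and
\begin{equation}\label{e:Nupper}
N_n(g)\le\|g\|_\infty^2\dim\Pol_n(\lambda_j)\le C\|g\|_\infty^2(1+n)^{d-1}.
\end{equation}

\begin{proposition}\label{p:N}
Let $\lambda_j=\lambda_k=\lambda$ and $D=D(\lambda)$. Then $N_n(g)\asymp n^{D-1}$ for large $n$ in each of the following cases:
\begin{itemize}
\item[(i)] $g$ is continuous and nowhere zero on $\supp\lambda$;
\item[(ii)] $g$ is bounded and nonzero in $L^2(\lambda)$, and
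\begin{equation}\label{e:frostman}
\lambda\{\mb\eta:|\mb\eta-\tv|\le\epsilon\}\le C\epsilon^{D-1}\quad\text{for all $\tv\in\us$ and $\epsilon>0$.}
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
The upper bound follows from \eqref{e:hilbert} and \eqref{e:Nupper}.

(i) Choose a polynomial $u$, of degree $n_0$ say, with $|ug-1|\le1/2$ on $\supp\lambda$. Let $(q_i)$ be an orthonormal basis of $\Pol_{n-n_0}(\lambda)$. The product of $\Pi_nM_g\Pi_n$ and $M_u\Pi_{n-n_0}$ has trace $\sum_i\int ug|q_i|^2d\lambda$. Hence
\[
\tfrac12\dim\Pol_{n-n_0}(\lambda)\le N_n(g)^{1/2}\,\|u\|_\infty\,(\dim\Pol_{n-n_0}(\lambda))^{1/2},
\]
and \eqref{e:hilbert} gives the claim.

(ii) Let $A(\tv,\mb\eta)$ be a polynomial of degree at most $n$ in each variable. On $\supp\lambda\times\supp\lambda$, expand it in the products $q_i(\tv)\overline{q_l(\mb\eta)}$ of an orthonormal basis of $\Pol_n(\lambda)$. The Cauchy--Schwarz inequality gives
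\begin{equation}\label{e:kerneltest}
\Big|\int A(\tv,\tv)g(\tv)\lambda(d\tv)\Big|\le N_n(g)^{1/2}\|A\|_{L^2(\lambda\otimes\lambda)} .
\end{equation}
Fix a polynomial $u$ with $\int ug\,d\lambda\ne0$, and let $\ell=\lfloor n/(2d)\rfloor$. The Jackson kernel $J(\cos t)=\{\sin(\ell t/2)/(\ell\sin(t/2))\}^{2d}$ is a polynomial of degree $d(\ell-1)$ with $J(1)=1$, and
\[
0\le J(\langle\tv,\mb\eta\rangle)\le\min\{1,(2/(\ell|\tv-\mb\eta|))^{2d}\}.
\]
Summing over dyadic annuli and using \eqref{e:frostman}, we get $\iint J^2\,d\lambda\,d\lambda\le C\ell^{1-D}$. For large $n$, apply \eqref{e:kerneltest} to $A=u(\tv)J(\langle\tv,\mb\eta\rangle)$.
\end{proof}

\subsection{Comparison with existing results}

\begin{itemize}
\item {\bf Scalar fields.} Besides the Mat\'ern results cited above, Bolin and Kirchner (2023) treat fields defined by elliptic operators on a domain. The closest work to ours is Castruccio (2026). He considers scalar spectral densities that are comparable to a power of $1+|\mb x|$ and have a power expansion with $C^2$ directional coefficients. He proves that equivalence means agreement of the expansions up to relative order $d/2$. Corollary~\ref{cor:expansion} and Proposition~\ref{p:N} contain this dichotomy, and they show how it changes for other directional measures. He also proves limit theorems for estimators, which we do not pursue.

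\item {\bf Multivariate fields.} The square integrability condition of Skorokhod and Yadrenko (1973) was extended to vector-valued fields by Bachoc et al.\ (2022), and to components of unequal smoothness by Datta and Stein (2025); see also Zhang and Cai (2015). These conditions are sufficient and require spectral densities. Theorem~\ref{thm:criterion} needs no density and has a converse.

\item {\bf Methods.} Zariski density is the criterion for the completeness of ridge functions (Vostrecov and Kreines, 1961; Lin and Pinkus, 1993). Polynomials in the direction also appear in the Helgason--Ludwig moment conditions for the Radon transform (Helgason, 1999). Pauwels, Putinar and Lasserre (2021) read the algebraic dimension of a support from ranks of moment matrices. Section~\ref{sec:scalar} is modeled on the spherical harmonic expansion of isotropic fields (Yadrenko, 1983). Pillai (2026) and Castruccio (2026) prove singularity using test functions localized near single frequencies. We localize only in the radius, and leave an arbitrary polynomial in the direction. To our knowledge, the connection between equivalence of Gaussian measures and algebraic dimension is new.
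\end{itemize}

\section{Scalar fields on a ball}\label{sec:scalar}

In this section $p=1$, and $Y$ has spectral measure $\Lambda(dr)\lambda(d\tv)$, where $\Lambda$ is any finite measure on $(0,\infty)$ and $\lambda$ is any scalar directional measure.

Let $\mathcal Q_l\subset L^2(\lambda)$ be the space of homogeneous polynomials of degree $l$, with $\mathcal Q_l=\{0\}$ for $l<0$. Since $|\tv|=1$, we have $\mathcal Q_{l-2}\subset\mathcal Q_l$. Since $\lambda$ is symmetric, even and odd polynomials are orthogonal, so $\Pol_l(\lambda)=\mathcal Q_l\oplus\mathcal Q_{l-1}$. Therefore the spaces
\[
\mathcal H_l=\mathcal Q_l\ominus\mathcal Q_{l-2}=\Pol_l(\lambda)\ominus\Pol_{l-1}(\lambda)
\]
are mutually orthogonal, and $\mathcal Q_l=\mathcal H_l\oplus\mathcal H_{l-2}\oplus\cdots$. Choose real homogeneous polynomials $q_{l,i}$ of degree $l$ that form an orthonormal basis of $\mathcal H_l$.

Let $\mathcal R$ be the set of functions $\psi(\mb s)=\Psi(|\mb s|^2)$ with compact support in $B_\rho$, where $\Psi$ is real and smooth. The transform $\hat\psi$ is real and radial, and we write it as $\hat\psi(r)$. Define
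\[
Z_{l,i}(\psi)=\int Y(\mb s)\,(q_{l,i}(\partial)\psi)(\mb s)\,d\mb s,\qquad\psi\in\mathcal R .
\]

\begin{theorem}\label{thm:decomp}
The following statements hold.
\begin{itemize}
\item[(i)] The processes $Z_{l,i}$, $l\ge0$, $1\le i\le\dim\mathcal H_l$, are independent, and
\[
\E[Z_{l,i}(\psi_1)Z_{l,i}(\psi_2)]=\int_0^\infty r^{2l}\hat\psi_1(r)\hat\psi_2(r)\Lambda(dr).
\]
In particular, the law of $Z_{l,i}$ does not depend on $\lambda$.
\item[(ii)] For each $\mb s\in B_\rho$, the variable $Y(\mb s)$ is a mean-square limit of finite linear combinations of the $Z_{l,i}(\psi)$. The combinations do not depend on $\Lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
If $q$ is homogeneous of degree $l$, the Fourier transform of $q(\partial)\psi$ is $(-\I r)^lq(\tv)\hat\psi(r)$. Part (i) follows from the orthonormality of the $q_{l,i}$.

For (ii), write a real homogeneous $q$ of degree $l$ as $\sum_{k,i}c_{k,i}q_{l-2k,i}$ in $L^2(\lambda)$. Then $q(\partial)\psi$ and $\sum c_{k,i}q_{l-2k,i}(\partial)\Delta^k\psi$ have the same Fourier transform on the cone over $\supp\lambda$. Since $\Delta^k\psi\in\mathcal R$, it follows that $\int Y\,q(\partial)\psi=\sum c_{k,i}Z_{l-2k,i}(\Delta^k\psi)$ almost surely, for every $\Lambda$.

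Next, a polynomial times an element of $\mathcal R$ is a finite sum of functions $q(\partial)\psi$ with $\psi\in\mathcal R$. Indeed, given a monomial $\mb s^\beta$ and a profile $\Psi$, integrate $\Psi$ repeatedly from the right to obtain a profile $\Psi_1$ whose derivative of order $|\beta|$ is $2^{-|\beta|}\Psi$. Then $\mb s^\beta\Psi(|\mb s|^2)-\partial^\beta\{\Psi_1(|\mb s|^2)\}$ is a sum of elements of $\mathcal R$ multiplied by polynomials of degree less than $|\beta|$. Induction on the degree proves the claim.

By the Weierstrass theorem, such products are dense in $L^1(B_\rho)$. Approximating a sequence of mollifiers at $\mb s$ in $L^1$, and using mean-square continuity, we obtain (ii).
\end{proof}

\begin{corollary}\label{cor:iso}
Suppose that $\dim\Pol_n(\lambda)=\dim\Pol_n(\lambda^*)$ for all $n$. Then a linear transformation, defined by mean-square limits and independent of $\Lambda$, turns the field on $B_\rho$ with spectral measure $\Lambda\otimes\lambda$ into a field on $B_\rho$ with spectral measure $\Lambda\otimes\lambda^*$. For any $\Lambda$ and $\Lambda'$, the total variation distance and the Kullback--Leibler divergence between the two laws on $B_\rho$ are the same for $\lambda$ as for $\lambda^*$. If $D(\lambda)=d$, one may take $\lambda^*$ to be uniform.
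\end{corollary}

\begin{proof}
By Theorem~\ref{thm:decomp}(i), the arrays $(Z_{l,i})$ for $\lambda$ and $\lambda^*$ have the same law for each $\Lambda$. Apply the reconstruction in (ii) for $\lambda^*$ to the array for $\lambda$. By (ii), the array and the field on $B_\rho$ generate the same $\sigma$-field, up to sets that are null under both $\Lambda$ and $\Lambda'$. The distances can therefore be computed from the array. If $D(\lambda)=d$, then $\dim\mathcal Q_l$ is the number of monomials of degree $l$, as it is for the uniform measure.
\end{proof}

\begin{remark}[Interpretation]
A field whose directions fill a narrow cap, or form a Zariski dense sequence with tiny weights, is exactly as informative about $\Lambda$ as an isotropic field. For the multivariate model \eqref{e:model} this argument breaks down. The function $\varphi$ couples even and odd polynomials, and different components may have different orthogonal polynomials. The next section replaces the exact decomposition by two-sided estimates.
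\end{remark}

\section{A spectral criterion for multivariate fields}\label{sec:criterion}

\subsection{Proposed criterion}

Fix $\nu_1,\dots,\nu_p>0$ and scalar directional measures $\lambda_1,\dots,\lambda_p$. Put
\[
w_j(r)=\min\{r^{d-1},r^{-2\nu_j-1}\},\qquad v_j(r)=\min\{1,r^{-2\nu_j-1}\}.
\]

\begin{definition}\label{def:type}
A spectral measure $\mb F$ is \emph{of type} $(\nu_j,\lambda_j)_{j=1}^p$ if $c\,\mb W\le\mb F\le C\,\mb W$ as matrix-valued measures, where $\mb W=\diag(w_j(r)dr\,\lambda_j(d\tv))$.
\end{definition}

Let $\mb F$ and $\mb F'$ both be of this type. Their density matrices with respect to $dr\sum_j\lambda_j$ are positive semidefinite, so the off-diagonal entries are bounded by geometric means of diagonal entries. Hence
\[
F'_{jk}-F_{jk}=\delta_{jk}(r,\tv)\,dr\,\lambda_{jk}(d\tv),\qquad|\delta_{jk}|\le C\sqrt{v_jv_k}.
\]

Let $b$ be the Fourier transform of a smooth even function on $\R$ that is positive on $(-1,1)$ and zero elsewhere, scaled so that $\int b^2=1$. For $\tau>0$, put $b_\tau(r)=\tau^{1/2}b(\tau r)$ and $K_\tau=b_\tau^2$. Then $K_\tau$ is an even Schwartz probability density, and $\hat K_\tau>0$ on $(-2\tau,2\tau)$. We smooth the difference along each ray and define
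\begin{align*}
G^\tau_{jk}(t,\tv)&=t^{\nu_j+\nu_k+1}\int_0^\infty K_\tau(t-r)\,\delta_{jk}(r,\tv)\,dr,\\
I(\tau)&=\sum_{j,k}\int_1^\infty N^{jk}_{\tau t}\big(G^\tau_{jk}(t,\cdot)\big)\,dt .
\end{align*}

\begin{theorem}\label{thm:criterion}
Let $\mb F$ and $\mb F'$ be of the same type, and let $\tau>0$.
\begin{itemize}
\item[(i)] If $I(\tau)<\infty$, the two laws are equivalent on $B_{\tau/32}$.
\item[(ii)] If the two laws are equivalent on $B_{66\tau}$, then $I(\tau)<\infty$.
\end{itemize}
In particular, the laws are equivalent on all bounded sets if and only if $I(\tau)<\infty$ for all $\tau>0$.
\end{theorem}

\begin{remark}[Radial perturbations]
If $p=1$ and $\delta$ does not depend on $\tv$, then $I(\tau)\asymp\int_1^\infty G^\tau(t)^2\,t^{D(\lambda)-1}dt$. This is the integral of Skorokhod and Yadrenko (1973), with the spectral difference smoothed and with $d$ replaced by the algebraic dimension. Some dependence on $\tau$ is unavoidable, since equivalence can depend on the size of the domain even for $d=1$ (Stein, 1999).
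\end{remark}

In the proof we write $\Lsp_j=L^2(v_j(r)dr\,\lambda_j(d\tv))$, and we let $H_j$ be the closure of $\Test_\rho$ in $\Lsp_j$. We omit the index when only one component is involved.

\subsection{Sufficiency}

We first show that test functions are close to polynomials on each sphere. For $f\in\Test_\rho$ and $z\in\C$, let $f_z(\tv)=f(z\tv)$. Let $\|f\|_w$ be the norm in $L^2(w(r)dr\,\lambda(d\tv))$.

\begin{lemma}\label{lem:eval}
There is a constant $C$ such that, for all $f\in\Test_\rho$,
\begin{align}
\|f_z\|_{L^2(\lambda)}&\le C(1+|z|)^{\nu+1/2}e^{2\rho|\Im z|}\|f\|_w,&&z\in\C,\label{e:eval}\\
\|f_r-\Pi_nf_r\|_{L^2(\lambda)}&\le Ce^{-n/2}\|f\|_w,&&r>0,\ n\in\N,\ n\ge15\rho r.\label{e:polyapprox}
\end{align}
\end{lemma}

\begin{proof}
Fix $\tv$. The function $U(z)=z^df(z\tv)$ is the Fourier transform of a smooth function supported in $[-\rho,\rho]$. Take $\xi\in C_c^\infty(-2\rho,2\rho)$ equal to $1$ on $[-\rho,\rho]$. Then $2\pi U(z)=\int U(t)\hat\xi(z-t)dt$, and $|\hat\xi(z)|\le C_N(1+|z|)^{-N}e^{2\rho|\Im z|}$ for all $N$. With $M=2\nu+1+2d$, the Cauchy--Schwarz inequality gives
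\[
|U(z)|^2\le C(1+|z|)^Me^{4\rho|\Im z|}\int_\R|U(t)|^2(1+|t|)^{-M}dt .
\]
Now $t^{2d}(1+|t|)^{-M}\le w(|t|)$. Integrating over $\tv$ and using the symmetry of $\lambda$, we obtain \eqref{e:eval} for $|z|\ge1$. For $|z|<1$, it follows from the maximum principle for the $L^2(\lambda)$-valued entire function $z\mapsto f_z$.

The $k$-th Taylor coefficient of $z\mapsto f(z\tv)$ is a homogeneous polynomial of degree $k$ in $\tv$. Hence $V(z)=f_z-\Pi_nf_z$ vanishes to order at least $n+1$ at the origin. Let $R=n/(2\rho)$, so that $r/R\le2/15<e^{-2}$. By the Schwarz lemma and \eqref{e:eval},
\[
\|V(r)\|\le(r/R)^n\max_{|z|=R}\|V(z)\|\le Ce^{-2n}(1+R)^{\nu+1/2}e^n\|f\|_w ,
\]
which proves \eqref{e:polyapprox}.
\end{proof}

By \eqref{e:eval} for $0\le z\le1$, the norms $\|\cdot\|_w$ and $\|\cdot\|_{\Lsp}$ are equivalent on $\Test_\rho$. Thus $Q$ and $Q'$ are both comparable to $\sum_j\|f_j\|_{\Lsp_j}^2$. By Theorem~\ref{thm:FH}, the laws are equivalent on $B_\rho$ if and only if each form
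\begin{equation}\label{e:form}
\form_{jk}(f,h)=\iint f\bar h\,\delta_{jk}\,dr\,d\lambda_{jk}
\end{equation}
is Hilbert--Schmidt on $H_j\times H_k$. Note that $\form_{jk}$ is bounded on all of $\Lsp_j\times\Lsp_k$.

\begin{proposition}\label{p:upper}
Let $g(r,\tv)$ be bounded and Borel, and let $n(r)=\lceil15\rho r\rceil$. If
\[
\int_0^\infty N^{jk}_{n(r)}(g(r,\cdot))\,dr<\infty,
\]
then the form $\form^g(f,h)=\iint f\bar h\,g\sqrt{v_jv_k}\,dr\,d\lambda_{jk}$ is Hilbert--Schmidt on $H_j\times H_k$.
\end{proposition}

\begin{proof}
By \eqref{e:eval}, the map $E_rf=f_r$ extends to an operator from $H_j$ to $L^2(\lambda_j)$ with $v_j(r)\|E_r\|^2\le C$. Let $P$ be the orthogonal projection in $\Lsp_j$ that applies $\Pi_{n(r)}$ on the sphere of radius $r$. We compute Hilbert--Schmidt norms with an orthonormal basis of $H_j$ chosen from $\Test_\rho$. Polynomials are dense in $L^2(\lambda_j)$, so \eqref{e:polyapprox} gives
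\begin{align*}
\|(\mathrm{Id}-P)|_{H_j}\|_{\HS}^2&=\int_0^\infty v_j(r)\sum_{n\ge n(r)}\|(\Pi_{n+1}-\Pi_n)E_r\|_{\HS}^2\,dr\\
&\le C\int_0^\infty v_j(r)dr\sum_{n\ge1}n^{d-1}e^{-n}<\infty .
\end{align*}
The same holds for $H_k$. Since $\form^g$ is bounded on $\Lsp_j\times\Lsp_k$, it remains to treat $\form^g(Pf,Ph)=\langle Af,h\rangle_{\Lsp_k}$, where
\[
(Af)(r,\cdot)=\sqrt{v_j(r)/v_k(r)}\;\Pi_{n(r)}M_{g(r,\cdot)}\Pi_{n(r)}E_rf .
\]
We have $\|A\|_{\HS}^2\le\int_0^\infty v_j(r)\|E_r\|^2N_{n(r)}(g(r,\cdot))\,dr<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}(i)]
Let $\rho=\tau/32$. Fix $j$ and $k$, put $\kappa=\nu_j+\nu_k+1$, and extend $\delta=\delta_{jk}$ by zero to $r\le0$. Choose an even Schwartz function $L$ with $\hat L\hat K_\tau=1$ on $[-2\rho,2\rho]$. Let $\delta^\sharp=L*K_\tau*\delta$, with convolution in $r$.

For $f,h\in\Test_\rho$ and fixed $\tv$, the function $r\mapsto f(r\tv)\overline{h(r\tv)}$ on $\R$ is a Schwartz function with spectrum in $[-2\rho,2\rho]$. It is unchanged by convolution with $L*K_\tau$, so it has the same integral against $\delta$ and $\delta^\sharp$. By the symmetry of $\lambda_{jk}$, it follows that $\form_{jk}=\form^g$ on $H_j\times H_k$, where
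\[
g(r,\tv)=\frac{\delta^\sharp(r,\tv)+\delta^\sharp(-r,-\tv)}{\sqrt{v_j(r)v_k(r)}},\qquad r>0 .
\]
Convolution with a Schwartz function preserves the bound $|\delta|\le C(1+|r|)^{-\kappa}$, so $g$ is bounded. Since $\delta$ vanishes for $r\le0$, we have, uniformly in $\tv$,
\[
g(r,\tv)=\int_{r/2}^\infty L(r-t)\,(r/t)^\kappa\,G^\tau_{jk}(t,\tv)\,dt+O(r^{-\infty}).
\]
For large $r$ and $t\ge r/2$, we have $n(r)\le\tau r/2\le\tau t$. Minkowski's inequality, the monotonicity of $N_n$ and \eqref{e:Nupper} give
\[
N_{n(r)}(g(r,\cdot))^{1/2}\le2^\kappa\int_1^\infty|L(r-t)|\,N_{\tau t}(G^\tau_{jk}(t,\cdot))^{1/2}dt+O(r^{-\infty}).
\]
The right side is square integrable by Young's inequality. Proposition~\ref{p:upper} completes the proof.
\end{proof}

\subsection{Necessity}

For the converse we need test functions that are concentrated near the sphere of radius $t$ and have a prescribed polynomial profile there. The degree must be allowed to grow linearly in $t$. All errors must be small relative to the $L^2(\lambda)$ norm of the profile, which can be far smaller than its supremum on the sphere.

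Let $t\ge t_0:=\max\{2,1/\tau\}$ and $n=\lceil\tau t\rceil\le2\tau t$. Define
\[
y(r)=\Big(\frac{\sin(8r/t)}{8r/t}\Big)^2,\qquad\chi_t(r)=\sum_{i=0}^n\binom{2n}{i}y(r)^i(1-y(r))^{2n-i}.
\]
Binomial tails of this kind are used in maximally flat filters (Herrmann, 1971). The function $\chi_t$ is even and entire. It is divisible by $(1-y)^n$, so it vanishes to order at least $2n$ at the origin. On the real line $0\le\chi_t\le1$. For $r\ge t/2$ we have $y\le1/16$, and so
\begin{equation}\label{e:flat}
1-\chi_t(r)\le4^ny(r)^n\le4^{-\tau t}.
\end{equation}
For a polynomial $q$ of degree at most $\tau t$, put
\begin{align*}
e_{q,t}(r\tv)&=t^{\nu+1/2}\,q(\tv)\,b_\tau(r-t),\\
f_{q,t}(r\tv)&=t^{\nu+1/2}\,\chi_t(r)\{q(\tv)b_\tau(r-t)+q(-\tv)b_\tau(r+t)\}.
\end{align*}

\begin{lemma}\label{lem:packets}
We have $f_{q,t}\in\Test_{66\tau}$. For every scalar directional measure $\lambda$,
\begin{equation}\label{e:close}
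\|f_{q,t}-e_{q,t}\|_{\Lsp}=O(t^{-\infty})\,\|q\|_{L^2(\lambda)},
\end{equation}
uniformly in $q$. Moreover, there is a constant $C$ such that, for all $t_1\ge t_0$ and all finite sums over $t\in t_1+\N_0$ with $\deg q_t\le\tau t$,
\begin{equation}\label{e:bessel}
\Big\|\sum_tf_{q_t,t}\Big\|_{\Lsp}^2\le C\sum_t\|q_t\|_{L^2(\lambda)}^2 .
\end{equation}
\end{lemma}

\begin{proof}
For the first claim we may assume that $q$ is a monomial of degree $l\le n$. Then $f_{q,t}(\mb x)=t^{\nu+1/2}q(\mb x)\Psi(|\mb x|)$, where
\[
\Psi(z)=z^{-l}\chi_t(z)\{b_\tau(z-t)+(-1)^lb_\tau(z+t)\}
\]
is even and entire. We have $|y(z)|\le e^{16|\Im z|/t}$, $32n/t\le64\tau$ and $|b_\tau(z)|\le Ce^{\tau|\Im z|}$. Hence $|\Psi(z)|\le C_te^{65\tau|\Im z|}$. Since $\Psi$ is even, $\Psi((z_1^2+\dots+z_d^2)^{1/2})$ is entire on $\C^d$. Also $|\Im(z_1^2+\dots+z_d^2)^{1/2}|\le|\Im\mb z|$. Finally, $f_{q,t}$ decreases rapidly on $\R^d$, so Theorem~\ref{thm:PW} applies.

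For \eqref{e:close}, write
\[
f_{q,t}-e_{q,t}=t^{\nu+1/2}\{q(\tv)(\chi_t(r)-1)b_\tau(r-t)+q(-\tv)\chi_t(r)b_\tau(r+t)\}.
\]
Both radial factors are $O(t^{-\infty})$ uniformly in $r>0$. For the first, use \eqref{e:flat} when $r\ge t/2$ and the decay of $b_\tau$ when $r<t/2$. Since $v$ is integrable and $\lambda$ is symmetric, \eqref{e:close} follows.

Lastly, $t^{\nu+1/2}\sqrt{v(r)}\,|b_\tau(r-t)|\le C(1+|r-t|)^{-2}$. By the Cauchy--Schwarz inequality,
\[
\Big\|\sum_te_{q_t,t}\Big\|_{\Lsp}^2\le C\int_0^\infty\Big(\sum_t\frac{\|q_t\|}{(1+|r-t|)^2}\Big)^2dr\le C\sum_t\|q_t\|^2 .
\]
By \eqref{e:close}, $\sum_t\|f_{q_t,t}-e_{q_t,t}\|\le C\sum_tt^{-1}\|q_t\|\le C(\sum_t\|q_t\|^2)^{1/2}$. This proves \eqref{e:bessel}.
\end{proof}

We write $e^j_{q,t}$ and $f^j_{q,t}$ for these functions when $\nu=\nu_j$.

\begin{proof}[Proof of Theorem~\ref{thm:criterion}(ii)]
With $\rho=66\tau$, the form $\form_{jk}$ in \eqref{e:form} is Hilbert--Schmidt on $H_j\times H_k$. Let $(q_{t,i})$ and $(u_{t,l})$ be orthonormal bases of $\Pol_{\tau t}(\lambda_j)$ and $\Pol_{\tau t}(\lambda_k)$. By \eqref{e:bessel}, the family of all $f^j_{q_{t,i},t}$ with $t\in t_1+\N_0$ is the image of an orthonormal family under a bounded operator into $H_j$. The same holds for $k$. Therefore
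\[
\sum_{t\in t_1+\N_0}\sum_{i,l}\big|\form_{jk}(f^j_{q_{t,i},t},f^k_{u_{t,l},t})\big|^2\le C,
\]
uniformly in $t_1\ge t_0$. By \eqref{e:close}, replacing $f$ by $e$ changes each entry by $O(t^{-\infty})$, and there are $O(t^{2d-2})$ entries for each $t$. By definition,
\[
\form_{jk}(e^j_{q,t},e^k_{u,t})=\int q\bar u\,G^\tau_{jk}(t,\cdot)\,d\lambda_{jk}.
\]
Hence $\sum_{t\in t_1+\N_0}N_{\tau t}(G^\tau_{jk}(t,\cdot))\le C$. Integrate this over $t_1\in[t_0,t_0+1]$. The remaining integral over $[1,t_0]$ is finite by \eqref{e:Nupper}.
\end{proof}

\subsection{Spectral measures with power expansions}

When the spectral difference has a power expansion, the dependence on $\tau$ disappears.

\begin{corollary}\label{cor:expansion}
Let $\mb F$ and $\mb F'$ be of the same type. Suppose that, uniformly in $\tv$,
\[
r^{\nu_j+\nu_k+1}\delta_{jk}(r,\tv)=\sum_{m=1}^Mr^{-\gamma_m}g_{jk,m}(\tv)+O(r^{-\gamma}),\qquad r\ge1,
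\]
where $0\le\gamma_1<\dots<\gamma_M\le d/2<\gamma$ and the $g_{jk,m}$ are bounded Borel functions. Let $T\subset\R^d$ be bounded with nonempty interior. The laws on $T$ are equivalent if and only if
\begin{equation}\label{e:series}
\sum_{n\ge1}n^{-2\gamma_m}N_n^{jk}(g_{jk,m})<\infty\qquad\text{for all $j$, $k$ and $m$.}
\end{equation}
\end{corollary}

\begin{proof}
Fix $\tau$, $j$ and $k$, and put $\kappa=\nu_j+\nu_k+1$ and $g_m=g_{jk,m}$. Then $G^\tau_{jk}(t,\cdot)=\sum_m\omega_m(t)g_m+O(t^{-\gamma})$, where
\[
\omega_m(t)=t^\kappa\int_1^\infty K_\tau(t-r)r^{-\kappa-\gamma_m}dr\sim t^{-\gamma_m},\qquad t\to\infty .
\]
By \eqref{e:Nupper} and $2\gamma>d$, the remainder does not affect the finiteness of $I(\tau)$. As $R\to\infty$,
\[
R^{\gamma_m+\gamma_l-1}\int_R^{2R}\omega_m(t)\omega_l(t)\,dt\longrightarrow\int_1^2x^{-\gamma_m-\gamma_l}dx .
\]
The limit is the Gram matrix of linearly independent functions, so it is positive definite. Hence, for large $R$ and with constants independent of $R$ and $n$,
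\[
\int_R^{2R}N_n\Big(\sum_m\omega_m(t)g_m\Big)dt\asymp\sum_mR^{1-2\gamma_m}N_n(g_m).
\]
Use $N_{\tau R}\le N_{\tau t}\le N_{2\tau R}$ for $t\in[R,2R]$, and sum over $R=2^i$. The $(j,k)$ term of $I(\tau)$ is finite if and only if $\sum_i2^{i(1-2\gamma_m)}N_{\tau2^i}(g_m)<\infty$ for every $m$. By monotonicity, these series converge together with those in \eqref{e:series}.

So if \eqref{e:series} holds, $I(\tau)$ is finite for all $\tau$, and the laws are equivalent on every bounded set. Otherwise $I(\tau)$ is infinite for all $\tau$. The laws are then singular on every ball, by stationarity, and hence on $T$.
\end{proof}

\section{Identifiability in Mat\'ern models}\label{sec:matern}

We return to \eqref{e:model}. Throughout this section, $T\subset\R^d$ is bounded with nonempty interior.

\subsection{General classification}

Since $a+\I\varphi r=\I\varphi r(1-\I\varphi a/r)$, we can write
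\begin{equation}\label{e:factor}
F_{jk}(dr,d\tv)=\Phi_{jk}(\I\varphi(\tv)/r)\,r^{-\nu_j-\nu_k-1}dr\,\tilde\mu_{jk}(d\tv),
\end{equation}
where
\[
\tilde\mu_{jk}=c_jc_k\,e^{-\I\pi\varphi(\nu_j-\nu_k)/2}\mu_{jk},\qquad\Phi_{jk}(z)=(1-a_jz)^{-\alpha_j}(1+a_kz)^{-\alpha_k}.
\]
The measure $\tilde{\mb\mu}$ describes the high-frequency limit, which underlies the tangent fields of Yarger, Stoev and Hsing (2023). Let $\beta_{jk,m}$ be the coefficient of $z^m$ in the Taylor series of $\Phi_{jk}$ at zero. Take $\lambda_j=\tilde\mu_{jj}$, and let $\zeta_{jk}=d\tilde\mu_{jk}/d\lambda_{jk}$ be the limiting coherence, so that $|\zeta_{jk}|\le1$.

\begin{theorem}\label{thm:class}
Consider two models \eqref{e:model}, with parameters $(\mb\nu,\mb a,\mb\mu,\varphi)$ and $(\mb\nu',\mb a',\mb\mu',\varphi')$, and suppose that $\mb\mu$ is nondegenerate. Their laws on $T$ are equivalent if and only if
\begin{itemize}
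\item[(i)] $\mb\nu=\mb\nu'$ and $\tilde{\mb\mu}=\tilde{\mb\mu}'$, and
\item[(ii)] for all $j,k$ and all integers $1\le m\le d/2$,
\[
\sum_{n\ge1}n^{-2m}N_n^{jk}\Big(\zeta_{jk}\big\{(\varphi')^m\beta'_{jk,m}-\varphi^m\beta_{jk,m}\big\}\Big)<\infty .
\]
\end{itemize}
Otherwise they are mutually singular. Condition (i) is necessary even without nondegeneracy.
\end{theorem}

\begin{proof}
Suppose that the laws are equivalent on $T$, and hence on some ball $B_{66\tau}$. For any model \eqref{e:model} we have $\mb F\le C\diag(v_j\,dr\,\lambda_j)$. Also, $\Phi_{jk}(\pm\I/r)\to1$ as $r\to\infty$. By \eqref{e:close} and \eqref{e:factor}, for fixed polynomials $q$ and $u$,
\begin{equation}\label{e:tangent}
\int f^j_{q,t}\,\overline{f^k_{u,t}}\,dF_{jk}\longrightarrow\int q\bar u\,d\tilde\mu_{jk},\qquad t\to\infty .
\end{equation}
The same holds for the second model, with its own exponents. Take $j=k$ and $q=u=1$. Then $\int|f^j_{1,t}|^2dF_{jj}$ has a positive limit, while $\int|f^j_{1,t}|^2dF'_{jj}\asymp t^{2(\nu_j-\nu'_j)}$ for large $t$. As $Q$ and $Q'$ are comparable, $\nu_j=\nu'_j$.

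By \eqref{e:bessel}, the vector with $f^j_{q,t}$ in coordinate $j$ and zeros elsewhere tends weakly to zero for $Q$, as $t\to\infty$ in $t_0+\N_0$. The form $Q'-Q$ is compact, so the limits \eqref{e:tangent} agree for the two models. Polynomials are dense in $C(\us)$, and therefore $\tilde{\mb\mu}=\tilde{\mb\mu}'$.

Now assume (i). Condition \eqref{e:nondeg} is an inequality for the density matrix of $\mb\mu$ with respect to its trace, and it is preserved under $\mb\mu\mapsto\mb U\mb\mu\mb U^*$ for diagonal $\mb U(\tv)$. So $\mb\mu'$ is nondegenerate too, and both $\mb F$ and $\mb F'$ are comparable to their diagonals. Since $(a_j^2+r^2)^{-\alpha_j}r^{d-1}\asymp w_j(r)$, both are of type $(\nu_j,\lambda_j)_{j=1}^p$. By \eqref{e:factor},
\[
r^{\nu_j+\nu_k+1}\delta_{jk}=\zeta_{jk}\sum_{1\le m\le d/2}\I^m\big\{(\varphi')^m\beta'_{jk,m}-\varphi^m\beta_{jk,m}\big\}r^{-m}+O(r^{-\lfloor d/2\rfloor-1}).
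\]
By Corollary~\ref{cor:expansion}, the laws are equivalent exactly when (ii) holds.
\end{proof}

\subsection{The range of a scalar field}

\begin{theorem}\label{thm:scalar}
Let $p=1$, and let $\mu$ and $\mu'$ be arbitrary scalar directional measures. Two models \eqref{e:model} have equivalent laws on $T$ if and only if $\nu=\nu'$, $a^{2\nu}\mu=(a')^{2\nu}\mu'$, and either $a=a'$ or $D(\mu)\le3$.
\end{theorem}

\begin{proof}
The first two equalities are condition (i) of Theorem~\ref{thm:class}. Here $\zeta=1$ and $\Phi(z)=(1-a^2z^2)^{-\alpha}$, so the odd coefficients vanish and $\beta_2=\alpha a^2$. For even $m$, the series in (ii) is $(\beta'_m-\beta_m)^2\sum_nn^{-2m}\dim\Pol_n(\mu)$. By \eqref{e:hilbert}, all these series converge if $D(\mu)\le3$. They all vanish if $a=a'$. If $D(\mu)\ge4$ and $a\ne a'$, then $d\ge4$ and the series with $m=2$ diverges.
\end{proof}

\begin{remark}[Examples]\label{rem:examples}
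Let $d=4$, and let $\mu$ have arbitrary summable positive weights at the pairs of directions $\pm(1,x,e^x,e^{x^2})$, $x=2^{-1},2^{-2},\dots$. A homogeneous polynomial vanishing in these directions gives an entire function of $x$ whose zeros accumulate. Since $x$, $e^x$ and $e^{x^2}$ are algebraically independent, the polynomial is zero. Thus $D(\mu)=4$ and the range is microergodic, although $\supp\mu$ has Hausdorff and box dimension zero. In contrast, if $\supp\mu$ lies in a two-dimensional algebraic subset of $\us$, the range is not microergodic, however large $d$ is.

Next, identify $\R^6$ with $\C^3$. Let $\mu$ be the symmetrized image of Lebesgue measure on $[0,1]$ under
\[
x\mapsto3^{-1/2}(e^{\I\omega_1x},e^{\I\omega_2x},e^{\I\omega_3x}).
\]
On this curve, polynomials of degree at most $n$ span the exponentials $e^{\I\langle\mb k,\mb\omega\rangle x}$ with $\mb k\in\mathbb Z^3$ and $\sum_i|k_i|\le n$. Adding the antipodal curve at most doubles the dimension. Counting distinct frequencies shows that $D(\mu)-1$ is the dimension of the rational span of the $\omega_i$. The range is microergodic exactly when $\omega_1,\omega_2,\omega_3$ are linearly independent over $\mathbb Q$.
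\end{remark}

\begin{remark}[Estimation]
Suppose that $D(\mu)\ge4$, and that $\nu$ and $\lambda=\tilde\mu$ are known. For $t\in t_0+\N_0$, let $(q_{t,i})$ be an orthonormal basis of $\Pol_{\tau t}(\lambda)$, and put $X_{t,i}=Y[f_{q_{t,i},t}]$. Let $\omega_0(t)=t^{2\nu+1}\int_1^\infty K_\tau(t-r)r^{-2\nu-1}dr$ and $S_R=\sum_{t\le R}t^{-4}\dim\Pol_{\tau t}(\lambda)$, so that $S_R\to\infty$. Consider
\[
\hat a_R^2=\frac1{\alpha S_R}\sum_{t\le R}t^{-2}\sum_i\big(\omega_0(t)-|X_{t,i}|^2\big).
\]
By \eqref{e:close} and \eqref{e:factor}, $\E|X_{t,i}|^2=\omega_0(t)-\alpha a^2t^{-2}+o(t^{-2})$ uniformly in $i$. Hence $\E\hat a_R^2\to a^2$. By \eqref{e:bessel}, the real and imaginary parts of the $X_{t,i}$ form a Gaussian array with bounded covariance operator, so $\mathrm{Var}(\hat a_R^2)\le C/S_R$. Thus $\hat a_R^2$ is consistent, and it uses the field only on the arbitrarily small ball $B_{66\tau}$.
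\end{remark}

\subsection{Cross-covariance parameters}

Suppose that $\mu_{jj}=\sigma_{jj}\lambda$ for one scalar directional measure $\lambda$. We evaluate the series in Theorem~\ref{thm:class} in two settings.
\begin{itemize}
\item[(A)] The measure $\lambda$ satisfies \eqref{e:frostman}. This includes uniform $\lambda$, for which the marginals are isotropic Mat\'ern fields and $D(\lambda)=d$. No regularity of $\varphi$, $\varphi'$ or the cross measures is needed.
\item[(B)] The measure $\lambda$ is arbitrary, $\varphi'=\varphi$ is continuous on $\supp\lambda$, and each nonzero $\mu_{jk}$ has a density with respect to $\lambda$ that is continuous and nowhere zero on $\supp\lambda$.
\end{itemize}

\begin{theorem}\label{thm:246}
Let $\mb\mu$ be nondegenerate with $\mu_{jj}=\sigma_{jj}\lambda$. Assume (A) or (B), and let $D=D(\lambda)$. Two models \eqref{e:model} have equivalent laws on $T$ if and only if $\mb\nu=\mb\nu'$, $\tilde{\mb\mu}=\tilde{\mb\mu}'$, and the following hold.
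\begin{enumerate}
\item If $D\ge2$, then $\varphi\cdot(\alpha_ja_j-\alpha_ka_k)=\varphi'\cdot(\alpha_ja'_j-\alpha_ka'_k)$ holds $|\mu_{jk}|$-a.e., for all $j\ne k$.
\item If $D\ge4$, then $\mb a=\mb a'$.
\item If $D\ge6$, then $\varphi=\varphi'$ holds $|\mu_{jk}|$-a.e.\ whenever $(\nu_j,a_j)\ne(\nu_k,a_k)$.
\end{enumerate}
For $D\ge6$, these conditions say that $\mb F=\mb F'$.
\end{theorem}

\begin{proof}
Assume condition (i) of Theorem~\ref{thm:class}, and let $g$ be one of the functions in condition (ii). By Proposition~\ref{p:N}, either $g=0$ almost everywhere or $N_n(g)\asymp n^{D-1}$ for large $n$. The corresponding series thus converges exactly when $g=0$ or $2m>D$. So (ii) says that, $|\mu_{jk}|$-a.e., the Taylor series of $\Phi_{jk}(\varphi z)$ and $\Phi'_{jk}(\varphi'z)$ agree up to order $\lfloor D/2\rfloor$. This is equivalent to the same agreement for their logarithms, and
\[
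\log\Phi_{jk}(\varphi z)=\sum_{m\ge1}\varphi^m\{\alpha_ja_j^m+(-1)^m\alpha_ka_k^m\}\frac{z^m}m .
\]
The term $m=1$ gives Condition~1. The term $m=2$ with $j=k$ gives Condition~2, after which all even terms agree. Given $\mb a=\mb a'$, an odd term agrees at a point where $\varphi\ne\varphi'$ exactly when $\alpha_ja_j^m=\alpha_ka_k^m$. This holds for both $m=1$ and $m=3$ exactly when $(\nu_j,a_j)=(\nu_k,a_k)$, and it then holds for all $m$. This gives Condition~3 and the last claim.
\end{proof}

The next two remarks concern uniform $\lambda$, $p=2$ and a nondegenerate $\mb\mu$ with $\mu_{12}\ne0$. This covers the spectral models fitted by Yarger, Stoev and Hsing (2023).

\begin{remark}[Ranges]
Fix $\varphi$. For $d=1$, the two ranges can be changed freely without leaving the equivalence class, provided that $\mb\mu$ is rescaled to keep $\tilde{\mb\mu}$ fixed. For $d=2,3$, the contrast $(\nu_1+d/2)a_1-(\nu_2+d/2)a_2$ is microergodic, and the only remaining freedom is $a_j\mapsto a_j+x/\alpha_j$ with a common $x$. The information comes from the phase of the cross-spectrum, which depends on the ranges at order $1/r$. The marginal spectra depend on them only at order $1/r^2$.
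\end{remark}

\begin{remark}[Real and imaginary parts]
For fixed $\varphi$ and every $d$, the real and imaginary parts of $\mu_{12}/\sqrt{\sigma_{11}\sigma_{22}}$ are both microergodic, since they are functions of $\mb\nu$ and $\tilde{\mb\mu}$. This can fail when $\varphi$ is estimated. For $d\le3$, take $\varphi'=-\varphi$, choose $\mb a'$ with the opposite contrast, and choose $\mb\mu'$ so that $\tilde{\mb\mu}'=\tilde{\mb\mu}$. The two laws are equivalent, and $\mu'_{12}$ is a positive multiple of $e^{-\I\pi\varphi(\nu_1-\nu_2)}\mu_{12}$. For $\nu_1-\nu_2=1/2$, a model with a real cross measure is therefore equivalent to one with a purely imaginary cross measure. No fixed-domain test of $\Im\mu_{12}=0$ can be consistent against that alternative.
\end{remark}

\begin{remark}[Singular measures]
Under (B), the contrast of two correlated components is microergodic exactly when $\lambda$ has infinite support. In general, the series in Theorem~\ref{thm:class} cannot be replaced by a condition on $D$ alone. For example, let $d\ge2$, let $\lambda$ be the uniform measure plus two antipodal atoms, and let $\mu_{12}$ be carried by the atoms. Then $D(\lambda)=d$, but each cross operator $M_g$ has rank at most two, so all the cross series converge.
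\end{remark}

\section{Discussion and extensions}\label{sec:discussion}

The critical dimension four for the Mat\'ern range turns out to refer to the algebraic dimension of the spectrum. For nondegenerate multivariate models, the same count of polynomials leads to a complete classification. We close with two limits of these results.

\subsection{Degenerate models}

We have not classified multivariate models that violate \eqref{e:nondeg}, nor models with a nondiagonal smoothness matrix. The first restriction cannot simply be removed from Theorem~\ref{thm:class}. Take $d=1$, $\nu_1=\nu_2=1/2$ and $\varphi(\theta)=\theta$, and let all four entries of $\tilde{\mb\mu}$ be equal. Then $(a_1+\partial)Y_1=(a_2+\partial)Y_2$ as distributions. This identity fails almost surely, on every interval, under the model with the same $\tilde{\mb\mu}$ and $a_2$ but a different $a_1$. The two laws are singular, although conditions (i) and (ii) hold.

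\subsection{Finite designs}

By mean-square continuity, the results on $T$ also hold for any countable dense subset of $T$. They give no rates for finitely many sites. Polynomials that are orthonormal for a thin measure can be very large elsewhere on the sphere, so the statistics $X_{t,i}$ may be hard to approximate from discrete or noisy data. We expect the rates to depend on the metric geometry and the weights of the directional measure, which play no role in Theorem~\ref{thm:scalar}. Determining them is an open problem.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Anderes, E. (2010). On the consistent separation of scale and variance for Gaussian random fields. \emph{Ann. Statist.} 38, 870--893.
\item Bachoc, F., Porcu, E., Bevilacqua, M., Furrer, R. and Faouzi, T. (2022). Asymptotically equivalent prediction in multivariate geostatistics. \emph{Bernoulli} 28, 2518--2545.
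\item Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.
\item Bolin, D. and Kirchner, K. (2023). Equivalence of measures and asymptotically optimal linear prediction for Gaussian random fields with fractional-order covariance operators. \emph{Bernoulli} 29, 1476--1504.
\item Castruccio, S. (2026). A general framework for identifiability and estimation of microergodic parameters: the Mat\'ern model and beyond. arXiv:2612.10006.
\item Cox, D., Little, J. and O'Shea, D. (2015). \emph{Ideals, Varieties, and Algorithms}, 4th ed. Springer.
\item Datta, A. and Stein, M. L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.
\item Helgason, S. (1999). \emph{The Radon Transform}, 2nd ed. Birkh\"auser.
\item Herrmann, O. (1971). On the approximation problem in nonrecursive digital filter design. \emph{IEEE Trans. Circuit Theory} 18, 411--413.
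\item H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.
\item Ibragimov, I. A. and Rozanov, Y. A. (1978). \emph{Gaussian Random Processes}. Springer.
\item Lin, V. Ya. and Pinkus, A. (1993). Fundamentality of ridge functions. \emph{J. Approx. Theory} 75, 295--311.
\item Pauwels, E., Putinar, M. and Lasserre, J.-B. (2021). Data analysis from empirical moments and the Christoffel function. \emph{Found. Comput. Math.} 21, 243--273.
\item Pillai, N. S. (2026). Microergodicity implies orthogonality of Mat\'ern fields on bounded domains in $\R^4$. arXiv:2603.23959.
\item Skorokhod, A. V. and Yadrenko, M. I. (1973). On absolute continuity of measures corresponding to homogeneous Gaussian fields. \emph{Theory Probab. Appl.} 18, 27--40.
\item Stein, M. L. (1999). \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer.
\item Vostrecov, B. A. and Kreines, M. A. (1961). Approximation of continuous functions by superpositions of plane waves. \emph{Soviet Math. Dokl.} 2, 1326--1329.
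\item Yadrenko, M. I. (1983). \emph{Spectral Theory of Random Fields}. Optimization Software.
\item Yarger, D., Stoev, S. and Hsing, T. (2023). Multivariate Mat\'ern models -- a spectral approach. arXiv:2309.02584.
\item Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{J. Amer. Statist. Assoc.} 99, 250--261.
\item Zhang, H. and Cai, W. (2015). When doesn't cokriging outperform kriging? \emph{Statist. Sci.} 30, 176--180.
\end{list}

\end{document}
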